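# A sharp density threshold for sampling tree motifs by the Glauber chain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a symmetric network with edge weights in $[0,1]$ *$q$-dense* if every node has weighted degree at least $1-1/q$. Lyu, Mémoli and Sivakoff gave a density condition under which the Glauber chain rapidly samples a random homomorphism from a tree into a network. We determine, for large $q$, how far such a condition can be relaxed. The critical maximum degree of the tree is
$$q\,\big(\ln q-\ln\ln q+\ln 8-1+o(1)\big).$$
Below this value, the relaxation time is $(1+o(1))k$ for every $k$-node tree and every nontrivial $q$-dense network. Above it, we construct trees and $q$-dense complete multipartite graphs, with parts of almost equal size, whose relaxation and mixing times are at least $\exp(ck^{\gamma})$. With exactly equal parts the mixing time is known to be polynomial. We also prove a stretched-exponential upper bound, which shows that our exponent $\gamma$ is asymptotically optimal as $q\to\infty$.

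## 1. Introduction

One way to probe a large network is to place a small template graph in it at random and record what the template sees. Lyu, Mémoli and Sivakoff [12] developed this idea under the name *motif sampling*. Their observables are expectations over a random homomorphism from a motif $F$ into a network $\mathcal G$, and they compute them by running a Markov chain. The simplest such chain is the Glauber chain, which relocates one node of the motif at a time.

For a tree motif with $k$ nodes and maximum degree $\Delta$, they prove a mixing time of order $k\log k$ under a contraction condition [12, Thm. 2.4], and they recommend the chain for dense networks. On the complete graph $K_q$, where each node misses a $1/q$ fraction of the network, the condition amounts to $\Delta<q/3$. We ask how large $\Delta$ can be if this missing fraction is all we know about the network.

Proper colorings suggest that nothing dramatic should happen, since their Glauber chain mixes in polynomial time on all trees of bounded degree [11]. We show that this conclusion depends on the exact symmetry between the colors.

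### 1.1. Approach and contribution

Throughout, networks are symmetric with weights in $[0,1]$, and
$$\tau(q):=\ln q-\ln\ln q+\ln 8-1 .$$
Fix $\eta>0$ and let $q$ be large.

- **Slow examples.** For $\Delta\ge q(\tau(q)+\eta)$, we construct a $q$-dense simple graph and trees of maximum degree at most $\Delta$ on which the Glauber chain needs $\exp(ck^\gamma)$ steps.
- **Optimality of the threshold.** For $\Delta\le q(\tau(q)-\eta)$, the relaxation time is at most $(1+o(1))k$ for every $q$-dense network. For an $n$-node simple graph, the mixing time is $O_q(k\log^3(kn))$.
- **Optimality of the exponent.** Above the threshold, the exponents in our lower and upper bounds are both $(\ln(\Delta/q)+o(1))/\ln\Delta$.

The proofs study which distributions a finite tree can produce at its root. In the examples, the tree amplifies an arbitrarily small imbalance between the colors. It then confines its root to shorter and shorter lists of colors, until one color remains. This descent has a bottleneck at lists of length about $(\ln q)/8$, and $q\tau(q)$ is the degree needed to pass it. Below that degree, an $L^2$ estimate shows that no tree passes the bottleneck in any $q$-dense network.

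### 1.2. Background and related work

Berger, Kenyon, Mossel and Peres [1] proved polynomial mixing on trees for the Ising model and for colorings with sufficiently many colors. Martinelli, Sinclair and Weitz [13] derived optimal bounds from a variance mixing condition. The proof of Proposition A.5 is a version of their argument for blocks of height one. Our work in that part is to verify the condition for all trees and all dense networks, up to the threshold.

The closest results concern uniform $q$-colorings. Lucier and Molloy [11] proved a mixing time of $k^{O(1+\Delta/(q\log\Delta))}$ on every tree; see also [9]. On complete trees, Tetali, Vera, Vigoda and Yang [17] found a transition from near-linear to larger polynomial mixing times at $\Delta\sim q\ln q$. Sly and Zhang [16] proved optimal mixing on complete trees in the non-reconstruction regime, which extends to $\Delta=q(\ln q+\ln\ln q+O(1))$ [15]. Our threshold is smaller by $(2+o(1))q\ln\ln q$, and the slowdown beyond it is superpolynomial.

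For colorings of general graphs of large maximum degree, optimal mixing is known for $q\ge(1+\delta)\Delta$ [4]. For the hard-core model on arbitrary trees, see [8].

Three further ideas come from earlier work. Frozen colorings of infinite trees appear in Brightwell and Winkler [5]; here approximate freezing has to be produced without a boundary condition. Using Jensen's inequality to keep lists of available colors large is familiar from Molloy [14] and Bernshteyn [2], and we need its second-order term. Implementing prescribed fields by tree gadgets and contracting maps is a technique from the complexity of counting; see Bezáková, Galanis, Goldberg and Štefankovič [3].

### 1.3. Organization

Section 2 states the results and Section 3 gives examples. Appendix A proves the upper bounds. Appendix B constructs the slow examples and can be read independently.

### 1.4. Notation

For a probability distribution $\alpha$ on a finite set $V$, we write $\int g=\sum_a g(a)\alpha(a)$. Densities and $L^p$ norms are taken with respect to $\alpha$. Unless stated otherwise, $o(1)$ refers to $q\to\infty$ with $\eta$ fixed, uniformly over trees and networks.

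## 2. The Glauber chain on dense networks

### 2.1. Random homomorphisms from tree motifs

A *network* is a triple $\mathcal G=(V,A,\alpha)$, where $A:V^2\to[0,1]$ is symmetric and $\alpha$ is a positive probability distribution on the finite set $V$. A simple graph is viewed as a network with uniform $\alpha$.

**Definition 2.1** (Dense network). For real $q>1$, the network $\mathcal G$ is *$q$-dense* if $\int A(a,\cdot)\ge 1-1/q$ for every $a\in V$.

For an $n$-node simple graph, this means minimum degree at least $(1-1/q)n$.

Let $F$ be a tree with $k$ nodes. A random homomorphism $\sigma:F\to\mathcal G$ has distribution
$$\pi(\sigma)\propto\prod_{uv\in E(F)}A(\sigma_u,\sigma_v)\prod_{v}\alpha(\sigma_v).$$

**Definition 2.2** (Glauber chain). At each step, choose a uniform node $v$ of $F$ and resample $\sigma_v$ from $\pi$, conditionally on the other coordinates.

Write $\operatorname{Var}_B$ for the variance conditional on the coordinates outside $B$. The relaxation time, or inverse spectral gap, is
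$$t_{\rm rel}=k\,\sup_f\frac{\operatorname{Var} f}{\sum_v\mathbb E\operatorname{Var}_v f}.$$
Functions of one coordinate show that $t_{\rm rel}\ge k$, except in the trivial case where $\pi$ is a point mass. Let $t_{\rm mix}$ be the worst-case time to reach total variation distance $1/4$. It satisfies $t_{\rm mix}\ge(t_{\rm rel}-1)\ln2$ [10, Ch. 12].

### 2.2. Fast and slow mixing

**Theorem 2.1** (Fast mixing below the threshold). *For every $\eta>0$ there is $q_0$ such that the following holds for $q\ge q_0$. If $\mathcal G$ is $q$-dense and $F$ is a $k$-node tree of maximum degree at most $q(\tau(q)-\eta)$, then*
$$t_{\rm rel}\le\Big(1+\frac{30}{\sqrt{\ln q}}\Big)k .$$
*If $\mathcal G$ is an $n$-node simple graph, then also $t_{\rm mix}\le C_q\,k\ln^3(kn)$.*

Our main result is the converse. Let $K_q^\alpha$ be the network on $[q]=\{1,\dots,q\}$ with $A(a,b)=\mathbf 1(a\ne b)$ and node weights $\alpha$.

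**Theorem 2.2** (Slow mixing above the threshold). *For every $\eta>0$ there is $q_0$ such that the following holds. Let $q\ge q_0$ be even, let $\Delta\ge q(\tau(q)+\eta)$ be an integer, and let $\varepsilon>0$. There are $c>0$ and a rational distribution $\alpha$ with $\max_a|q\alpha(a)-1|\le\varepsilon$ such that, for every sufficiently large $k$, some $k$-node tree $F$ of maximum degree at most $\Delta$ satisfies*
$$t_{\rm rel},\ t_{\rm mix}\ \ge\ \exp(ck^{\gamma_-}),\qquad \gamma_-=\frac{\ln\lfloor(\Delta-1)/(q-1)\rfloor}{\ln\Delta}.$$
*This holds for the target $K_q^\alpha$, and for every complete $q$-partite graph with part sizes proportional to $\alpha$.*

No dense network is substantially slower.

**Theorem 2.3** (Upper bound for larger degrees). *Let $q\ge6$ and $\Delta\ge2q$. For every $q$-dense network and every $k$-node tree of maximum degree at most $\Delta$,*
$$t_{\rm rel}\le\exp(C_{q,\Delta}\,k^{\gamma_+}),\qquad\gamma_+=\frac{\ln(\Delta/(q-4))}{\ln\Delta}.$$

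In particular, the chains in Theorem 2.2 are irreducible when $\varepsilon$ is small.

**Corollary 2.1** (Critical degree). *Let $\Delta_c(q)$ be the largest $\Delta$ such that, for each $q$-dense network, the relaxation time on $k$-node trees of maximum degree at most $\Delta$ is bounded by a polynomial in $k$. Then, as $q\to\infty$,*
$$\Delta_c(q)=q\,\big(\ln q-\ln\ln q+\ln 8-1+o(1)\big).$$
*The same holds if only simple graphs are allowed.*

*Proof.* The lower bound on $\Delta_c$ is Theorem 2.1. For the upper bound, apply Theorem 2.2 with the even integer $m\in(q,q+2]$ in place of $q$. For small $\varepsilon$ the resulting network is $q$-dense, and $m\tau(m)=q\tau(q)+O(\ln q)$. ∎

Equivalently, for large $\Delta$, the critical minimum degree of an $n$-node graph is
$$\Big(1-\frac{\ln\Delta-2\ln\ln\Delta+\ln8-1+o(1)}{\Delta}\Big)n .$$

**Remark 2.1** (Origin of the constant). The following heuristic guides both proofs. Put $x=\Delta/q$. Suppose each child of a node has half of its probability on a list of $s$ colors, with the other half spread thinly. Since $-\ln(1-p)\approx p+p^2/2$, the children can reduce the weight of almost every color at the parent to $e^{-x-x/(8s)}$. The parent can then have a shorter list if $qe^{-x}<se^{x/(8s)}$. The right side has minimum $ex/8$, and $qe^{-x}=ex/8$ gives $x=\tau(q)+o(1)$.

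**Remark 2.2** (Scope). The threshold is asymptotic in $q$. Below it our relaxation time is optimal, but we do not prove $t_{\rm mix}=O(k\log k)$. The lower bound concerns the Glauber chain: tree homomorphisms can always be sampled by dynamic programming over the whole network.

## 3. Examples

**Example 3.1** (The contraction condition). The proof of [12, Thm. 2.4] requires $2\Delta\|\mu-\mu'\|_{\rm TV}<1$ whenever $\mu,\mu'$ are the update distributions of a node for two configurations differing at one neighbor. On $K_q$ with $q\ge\Delta+2$, the largest such distance is $1/(q-\Delta)$, so the condition reads $\Delta<q/3$. A remark in [12] extends this to $\Delta<q/2$. Thus the range of degrees with optimal relaxation time can be enlarged by a factor of order $\ln q$, and in general no further. ▲

**Example 3.2** (Almost balanced multipartite graphs). Fix a large even $q$ and let $\Delta=\lfloor q\ln q\rfloor$. For the target $K_q$, the mixing time is polynomial on all trees of maximum degree $\Delta$ [11]. By Theorem 2.2, an arbitrarily small change of the node weights makes it superpolynomial. Here both $\gamma_-$ and $\gamma_+$ equal $(1+o(1))\ln\ln q/\ln q$. ▲

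## Appendix A. Proof of the upper bounds

### A.1. Messages and blocks

Let $\mathcal G$ be $q$-dense and put $H=1-A$. A *field* is a function $\varphi:V\to[0,1]$, and its *defect* is $\int(1-\varphi)$. Each row of $A$ has defect at most $1/q$. The defect of a product is at most the sum of the defects.

Consider a rooted tree with a field $\varphi_v$ at each node, and reweight $\pi$ by $\prod_v\varphi_v(\sigma_v)$. The *message* of $v$ is the density of $\sigma_v$ in the corresponding model on the subtree rooted at $v$. If $v$ has field $\varphi$ and its children have messages $p_1,\dots,p_d$, then its message is
$$p=\frac{\varphi w}{Z},\qquad w=\prod_{i=1}^d(1-h_i),\qquad h_i(a)=\int H(a,\cdot)\,p_i,\qquad Z=\int\varphi w. \tag{A.1}$$
In this model, the value $a$ at $v$ and the values $s=(s_1,\dots,s_d)$ at its children have joint law
$$Z^{-1}\alpha(a)L_s(a)\prod_ip_i(s_i)\alpha(s_i),\qquad L_s(a)=\varphi(a)\prod_iA(a,s_i). \tag{A.2}$$
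Given $s$, the value $a$ has density $L_s/\int L_s$. Given $a$, the $s_i$ are independent with densities $p_iA(a,\cdot)/(1-h_i(a))$.

We use Jensen's inequality in the following form. If $\ell\ge0$ and $\psi$ is a field with $\int\psi\ge\mu>0$, then
$$\int\psi e^{-\ell}\ge\mu\exp\Big(-\mu^{-1}\int\ell\Big). \tag{A.3}$$

The *maximal correlation* of random variables $X,Y$ is the norm of $g\mapsto\mathbb E[g(X)\mid Y]$ on mean-zero functions in $L^2$. For independent pairs $(X_i,Y_i)$, the maximal correlation of $(X_i)_i$ and $(Y_i)_i$ is the largest of the individual ones [18].

A *block* is a connected set of nodes of $F$ with at most two edges leaving it. Conditionally on the values outside, a block is a tree with fields of defect at most $2/q$.

**Lemma A.1.** *Starting from $F$, one can repeatedly delete one node from each current block so that all resulting components are blocks, and the blocks after $j$ rounds have at most $2^{-\lfloor j/2\rfloor}k$ nodes.*

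*Proof.* Let $o$ be a centroid of a block $B$. If at most one edge leaves $B$, delete $o$. The components are blocks of size at most $|B|/2$.

Otherwise, consider the path joining the inner endpoints of the two leaving edges, and delete its node nearest to $o$. Each component keeps at most one old leaving edge, so it is a block. A component of size greater than $|B|/2$ contains $o$ and misses the path. It therefore has only one leaving edge and is halved in the next round. ∎

### A.2. Mixing below the threshold

In this subsection $x=\tau(q)-\eta$, each node has at most $xq$ children, and each field has defect at most $3/q$. Put $z=e^{-x-1}$. For large $q$,
$$qz=\frac{e^{\eta}\ln q}{8}\ge\frac{e^\eta x}{8}. \tag{A.4}$$
Call a density $p$ *spread* if
$$\|p\|_\infty\le 8q/x\qquad\text{and}\qquad\|p\|_2^2\le 2q/x .$$
Call a density *nearly spread* if it is pointwise at most $(1-8/x)^{-1}$ times a spread density.

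**Lemma A.2.** *Let $q$ be large, and let $p_1,\dots,p_d$ be nearly spread, with $d\le xq$. Then in (A.1) we have $h_i\le9/x$ and $Z\ge(1-o(1))z$, and $p$ is spread. In particular, all messages are spread.*

*Proof.* The rows and columns of $H$ have integral at most $1/q$. So $H$ has norm at most $1/q$ on $L^1$, $L^2$ and $L^\infty$, and
$$h_i\le\frac9x,\qquad\int h_i\le\frac1q,\qquad\int h_i^2\le\frac{2+o(1)}{qx}.$$
Since $-\ln(1-h_i)\le h_i+(\frac12+o(1))h_i^2$, we get $\int(-\ln w)\le x+1+o(1)$. By (A.3),
$$\int\psi w\ge(1-o(1))z\quad\text{for every field $\psi$ of defect at most }x^{-2}. \tag{A.5}$$
Taking $\psi=\varphi$ gives the bound on $Z$. By (A.4), $\|p\|_\infty\le1/Z\le8q/x$.

If $Z\ge4z$, then $\|p\|_2^2\le1/Z\le1/(4z)\le 2q/x$. Suppose instead that $Z<4z$. Let $S=\{w>1/x\}$, and put $Z_1=\int\varphi w\mathbf 1_S$ and $Z_0=Z-Z_1$. The field $\varphi\mathbf 1_{S^c}$ has defect at most $3/q+xZ\le x^{-2}$, so $Z_0\ge(1-o(1))z$ by (A.5). Hence
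$$\|p\|_2^2\le\frac{Z_1+Z_0/x}{(Z_0+Z_1)^2}\le\frac1{4Z_0}+\frac1{xZ_0}\le\frac{1+o(1)}{4z}\le\frac{2q}x .$$
The last assertion follows by induction from the leaves, which are the case $d=0$. ∎

**Lemma A.3.** *Let $s_1,\dots,s_d$ be independent with densities $p_i$, and suppose all $h_i\le1/2$. For every $g:V\to\mathbb R$,*
$$\mathbb E\int gL_s=\int g\varphi w,\qquad\operatorname{Var}\Big(\int gL_s\Big)\le\frac2q\int g^2\varphi w .$$

*Proof.* The first identity is immediate. Put $L_{<i}=\prod_{j<i}A(\cdot,s_j)$, $w_{<i}=\prod_{j<i}(1-h_j)$ and $w_{>i}=\prod_{j>i}(1-h_j)$. Revealing the $s_i$ in order gives the martingale
$$\int g\varphi L_{<i}\,\big(1-H(\cdot,s_i)\big)\,w_{>i}.$$
By Cauchy–Schwarz, its $i$th increment has second moment at most
$$\mathbb E\Big(\int g\varphi L_{<i}w_{>i}H(\cdot,s_i)\Big)^2\le\frac1q\int g^2\varphi\,w_{<i}\,w_{>i}^2\,h_i\le\frac2q\int g^2\varphi w\;h_iw_{>i}.$$
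Finally, $\sum_ih_iw_{>i}=1-w\le1$ by telescoping. ∎

**Lemma A.4.** *For large $q$ and spread $p_1,\dots,p_d$, the maximal correlation of $a$ and $s$ under (A.2) is at most $\rho:=(192/\ln q)^{1/2}$.*

*Proof.* Let $g(a)$ have mean zero and variance one. Thus $\int g\varphi w=0$ and $\int g^2\varphi w=Z$. Let $\mathcal E=\{\int L_s\ge z/4\}$, and let $\mathbb E_0$ refer to independent $s_i$ with densities $p_i$. By Lemma A.3,
$$\mathbb E\big[\mathbb E[g\mid s]^2;\mathcal E\big]=\frac1Z\,\mathbb E_0\Big[\frac{(\int gL_s)^2}{\int L_s};\mathcal E\Big]\le\frac8{qz}.$$

Given any value of $a$, the $s_i$ are independent with nearly spread densities, because $h_i(a)\le8/x$. By Lemmas A.2 and A.3, $\int L_s$ then has mean $Z_a\ge z/2$ and variance at most $2Z_a/q$. Chebyshev's inequality gives $\mathbb P(\mathcal E^c\mid a)\le16/(qz)$. Therefore
$$\mathbb E\big[\mathbb E[g\mid s]^2;\mathcal E^c\big]\le\mathbb E[g^2;\mathcal E^c]\le\frac{16}{qz}.$$
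Add the two estimates and use (A.4). ∎

**Proposition A.5.** *Under the hypotheses of Theorem 2.1, for every block $B$ and every feasible configuration outside it,*
$$\operatorname{Var}_Bf\le(1-\rho-\rho^2)^{-2}\sum_{v\in B}\mathbb E_B\operatorname{Var}_vf .$$

*Proof.* Root $B$ anywhere and work under its conditional law. Let $f_j$ be the conditional expectation of $f$ given levels $0,\dots,j$, with $f_{-1}=\mathbb E_Bf$. Put $d_j=f_j-f_{j-1}$, so that $\operatorname{Var}_Bf=\sum_j\|d_j\|^2$. Let $P_j$ be conditional expectation given all levels except $j$.

Condition on the levels before $j$. The subtrees rooted at level $j$ are then independent. Each root has a field of defect at most $3/q$, once the row given by its parent is included. The function $d_j$ now depends only on level $j$ and has mean zero. By the Markov property, $P_jd_j$ depends only on level $j+1$. Lemma A.4 and tensorization of maximal correlation give $\|P_jd_j\|\le\rho\|d_j\|$.

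Since $P_jd_j$ is determined by the levels up to $j+1$ and is orthogonal to $f_{j-1}$,
$$\|d_j\|^2=\langle d_j,f\rangle=\langle d_j,f-P_jf\rangle+\langle P_jd_j,d_j+d_{j+1}\rangle .$$
It follows that
$$(1-\rho^2)\|d_j\|\le\|f-P_jf\|+\rho\|d_{j+1}\|.$$
Taking $\ell^2$ norms over $j$ gives $(1-\rho-\rho^2)^2\operatorname{Var}_Bf\le\sum_j\|f-P_jf\|^2$. The values at level $j$ are independent given all other levels. So the Efron–Stein inequality [7] bounds $\|f-P_jf\|^2$ by the sum of $\mathbb E_B\operatorname{Var}_vf$ over that level. ∎

**Proof of Theorem 2.1.** Taking $B=F$ gives the bound on $t_{\rm rel}$, since $2\sqrt{192}<30$.

For the mixing time we use two results of Diaconis and Saloff-Coste [6, Thm. A.1, Cor. 3.8]. Here $\operatorname{Ent}g=\mathbb E[g\ln g]-\mathbb Eg\ln\mathbb Eg$, and $C$ is an absolute constant.

1. If all atoms of a distribution have mass at least $m$, then $\operatorname{Ent}g^2\le C\ln(2/m)\operatorname{Var}g$.
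2. Suppose a reversible chain has nonnegative spectrum, and $\operatorname{Ent}f^2$ is at most $K$ times the Dirichlet form of $f$ for all $f$. Then $t_{\rm mix}\le CK\ln\ln(16/\pi_{\min})$.

Let $\mathcal G$ be an $n$-node simple graph. Let $v$ be the node deleted from a block $B$ in Lemma A.1, and root $B$ at $v$. The fields take values in $\{0,1\}$. By (A.1) and Lemma A.2, all atoms of the law of $\sigma_v$ have mass at least $2^{-xq}/n$.

Put $g=\mathbb E_B[f^2\mid\sigma_v]^{1/2}$. Then $\mathbb E_Bg^2=\mathbb E_Bf^2$ and $\mathbb E_Bg\ge|\mathbb E_Bf|$, so $\operatorname{Var}_Bg\le\operatorname{Var}_Bf$. The chain rule for entropy, and its tensorization over the components $B'$ of $B-v$, give
$$\operatorname{Ent}_Bf^2\le C_q\ln n\,\operatorname{Var}_Bf+\sum_{B'}\mathbb E_B\operatorname{Ent}_{B'}f^2 .$$
Apply Proposition A.5 and iterate. Each node lies in $O(\ln 2k)$ blocks, so we may take $K=C_qk\ln n\ln2k$. The Glauber kernel is an average of orthogonal projections, so its spectrum is nonnegative. Since $\pi_{\min}\ge n^{-k}$, the assertion follows. ∎

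### A.3. Mixing for larger degrees

**Proof of Theorem 2.3.** Write $\gamma=\gamma_+$. Consider a rooted tree with $m$ nodes, at most $\Delta$ children per node, and fields of defect at most $2/q$. For its message $p$, put
$$M=1+\sup_\psi\Big(-\ln\int p\psi\Big),$$
where $\psi$ ranges over fields of defect at most $2/q$. Let $M_i$ be the corresponding quantities for the children.

The function $\ell_i=-\ln(1-h_i)$ is at most $M_i-1$. Since $\ell\le(1+\ell)(1-e^{-\ell})$ for $\ell\ge0$, we have $\ell_i\le M_ih_i$, and so $\int\ell_i\le M_i/q$. Also $\int p\psi\ge\int\varphi\psi w$ and $\int\varphi\psi\ge1-4/q$. By (A.3),
$$M\le3+\frac1{q-4}\sum_iM_i .$$
Iterating, and splitting the sum at $j=\log_\Delta m$, gives
$$M\le3\sum_{j\ge0}\frac{\min(\Delta^j,m)}{(q-4)^j}\le12m^\gamma .$$

Now root a block $B$ at its deleted node $v$. Consider the kernel that draws $s$ given $a$ under (A.2), and then draws a new value $b$ given $s$. Since $\int L_s\le1$, its density at $b$ is at least
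$$\mathbb E[L_s(b)\mid a]\ge\varphi(b)\prod_i\int p_iA(a,\cdot)A(b,\cdot)\ge\varphi(b)\,e^{-12\Delta|B|^\gamma}.$$
Its second eigenvalue is $\rho_B^2$, where $\rho_B$ is the maximal correlation of $\sigma_v$ and $\sigma_{B-v}$. By this minorization, $\rho_B^2\le1-\frac12e^{-12\Delta|B|^\gamma}$.

Orthogonal projections satisfy $\|P+P'\|\le1+\|PP'\|$. Apply this, on mean-zero functions, to conditioning on $\sigma_v$ and conditioning on $\sigma_{B-v}$. Together with Efron–Stein over the components $B'$ of $B-v$, this gives
$$\operatorname{Var}_Bf\le\frac{1}{1-\rho_B}\Big(\mathbb E_B\operatorname{Var}_vf+\sum_{B'}\mathbb E_B\operatorname{Var}_{B'}f\Big),\qquad\frac1{1-\rho_B}\le e^{13\Delta|B|^\gamma}.$$
Iterating along Lemma A.1 yields
$$t_{\rm rel}\le k\exp\Big(13\Delta\sum_{j\ge0}\big(2^{-\lfloor j/2\rfloor}k\big)^\gamma\Big)\le\exp(C_{q,\Delta}k^\gamma).\qquad∎$$

## Appendix B. Proof of the lower bound

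Fix $q$ and $\Delta$ as in Theorem 2.2, and assume without loss of generality that $\varepsilon\le1/3$. Put
$$D=\Delta-1,\qquad x=\tau(q)+\eta/2,\qquad Q=qe^{-x}.$$
For large $q$ we have $D\ge xq+3$ and
$$Q=\big(e^{-\eta/2}+o(1)\big)\frac{ex}8 . \tag{B.1}$$

All rooted trees below have at most $D$ children per node. We call the elements of $[q]$ colors, and we now write messages as probability vectors on $[q]$. Thus the message of a rooted tree is the law of its root color. For the target $K_q^\alpha$, a root whose children have messages $p_1,\dots,p_d$ has message proportional to $\alpha\prod_i(1-p_i)$. As $\alpha$ tends to the uniform distribution, this rule becomes
$$R(p_1,\dots,p_d)\propto\prod_{i=1}^d(1-p_i),\qquad d\le D. \tag{B.2}$$

### B.1. Breaking the symmetry between colors

With uniform weights, every message is uniform. We first show that a vanishing perturbation produces a full neighborhood of the uniform message.

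**Proposition B.1.** *There are distributions $\alpha_n$ tending to the uniform distribution with the following property. Let $\mathcal M$ be the set of positive probability vectors of the form $\lim_np^{(n)}$, where $p^{(n)}$ is the message of some rooted tree for the target $K_q^{\alpha_n}$. Then $\mathcal M$ is closed under (B.2) and contains a neighborhood of the uniform vector.*

*Proof.* In this proof $q$ is fixed. Represent a positive vector $p$ by $\xi=\ln p$ in $E=\mathbb R^q/\mathbb R\mathbf 1$, with norm $\|\xi\|=\max\xi-\min\xi$. Define $g(\xi)=\ln(1-p)\in E$. This map is smooth, with $g(0)=0$ and derivative $-(q-1)^{-1}I$ at $0$.

Take $\alpha\propto e^{t\theta}$, where $\theta(a)=a$ and $t>0$ is small. The recursion becomes $\xi=t\theta+\sum_ig(\xi_i)$. For any sequence $t_n\to0$, the set $\mathcal M$ is a closed subset of $E$, contains $0$, and is closed under (B.2).

*Step 1: a message with distinct coordinates.* Let $\xi_j$ correspond to the complete tree of height $j$ with $4(q-1)$ children per node, so that $\xi_0=t\theta$. Fix colors $a\ne b$ and put $\delta_j=\xi_j(a)-\xi_j(b)$. The mean value theorem for $u\mapsto\ln(1-e^u)$ gives, when $\|\xi_j\|\le1$,
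$$\delta_{j+1}=\delta_0-4(1+e_j)\delta_j,\qquad|e_j|\le C\|\xi_j\|,$$
for a constant $C\ge1$.

Let $\kappa=1/(4C)$ and take $t<\kappa/q$. As long as $\|\xi_j\|\le\kappa$, induction gives $2|\delta_j|\le|\delta_{j+1}|\le6|\delta_j|$. So there is a first $J$ with $\|\xi_J\|>\kappa$, and $\sum_{j<J}\|\xi_j\|\le2\kappa$. For $j<J$,
$$|\delta_{j+1}/\delta_j|=4(1+e_j'),\qquad|e_j'|\le C\|\xi_j\|+2^{-j-2}.$$
These errors are each at most $1/2$ and have sum at most $1$. Hence $|\delta_J|$ is within a factor $e^2$ of $4^J|\delta_0|$. Since $t\le|\delta_0|\le qt$, every coordinate difference of $\xi_J$ has absolute value in $[e^{-4}\kappa/q,\,6\kappa]$.

Choose $t_n\to0$ along which $\xi_J$ converges. This fixes the sequence $\alpha_n$ and gives a vector $p_*\in\mathcal M$ with distinct coordinates.

*Step 2: all infinitesimal directions.* Let $r_m=(q-1)^{-2m}$ and
$$\mathcal T=\{v\in E:\ \operatorname{dist}(r_mv,\mathcal M)/r_m\to0\text{ as }m\to\infty\}.$$
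The ratios here are $1$-Lipschitz in $v$, so $\mathcal T$ is closed. Linearizing (B.2) shows that if $v_1,\dots,v_d\in\mathcal T$ and $d\le D$, then $-\sum_iv_i/(q-1)\in\mathcal T$. As $D\ge2(q-1)$, the set $\mathcal T$ is closed under negation, addition, and division by $q-1$. It is therefore a linear subspace.

Let $u$ be the uniform vector. With one child, $R(p)=u-(p-u)/(q-1)$. So $p\in\mathcal M$ implies $u+r_m(p-u)\in\mathcal M$. Taking logarithms shows that the class of the vector $qp$ in $E$ belongs to $\mathcal T$. The set $\mathcal M$ contains the normalizations of $(1-p_*)^d$ for $0\le d<q$, and these span $\mathbb R^q$ by the Vandermonde determinant. Thus $\mathcal T=E$.

*Step 3: a neighborhood.* Let $\mathcal B$ be the closed ball of radius $r_m$ about $0$. By Step 2 and compactness,
$$\omega:=\sup_{\xi\in\mathcal B}\operatorname{dist}(\xi,\mathcal M)=o(r_m)\qquad(m\to\infty).$$
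Given $\xi\in\mathcal B$, choose $\chi\in\mathcal M$ within $\omega$ of $-\xi$. Then $\xi-(q-1)g(\chi)=o(r_m)$, uniformly in $\xi$. For large $m$, the inverse function theorem gives $\xi'\in\mathcal B$ with
$$\xi=g(\xi')+(q-1)g(\chi).$$
Replace $\xi'$ by a point of $\mathcal M$ within distance $\omega$. The right side then lies in $\mathcal M$. It moves by at most $\omega/2$, because $g$ is $\frac12$-Lipschitz near $0$. Hence $\omega\le\omega/2$, and $\mathcal B\subseteq\mathcal M$. ∎

Call a message *reachable* if it can be obtained from $\mathcal B$ by finitely many applications of (B.2). Reachable messages belong to $\mathcal M$, and every permutation of a reachable message is reachable.

### B.2. Concentrating the root on one color

A *half-message* with parameter $\lambda>0$ has the value $h_1=2/(q(1+e^{-\lambda}))$ on $q/2$ heavy colors, and the value $h_0=e^{-\lambda}h_1$ on the others.

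**Lemma B.2.** *For large $q$, a half-message with $\lambda\ge x$ is reachable.*

*Proof.* Half-messages with small $\lambda$ lie in $\mathcal B$. Applying (B.2) to $\lceil xq\rceil$ copies exchanges the two halves and gives the parameter
$$\lceil xq\rceil\ln\frac{1-h_0}{1-h_1}\ge xq(h_1-h_0)=2x\tanh(\lambda/2)\ge\min(2\lambda,x).$$
Now iterate. ∎

Fix such a half-message. It has $h_1\ge2(1-e^{-x})/q$ and $h_0=O(x/q^2)$.

Call a color *negligible* for $p$ if its probability is at most $1/(qx^3)$. Define the *gain* of $p$ by
$$y(p)=\frac{x-\sqrt x}2\sum_ap(a)^2-2\max_ap(a).$$

**Lemma B.3.** *Let $q$ be large and $1\le s\le\lceil x\rceil$. Let $p$ be reachable with at least $s$ negligible colors, and put $y=y(p)$. Then there are disjoint sets $S,N$ of $s$ colors each, and a reachable message proportional to some $w:[q]\to(0,1]$, such that*
$$w\ge1-\tfrac1x\ \text{ on }S,\qquad w\le e^{-x-y+1/x}\ \text{ off }S,\qquad w\le e^{-x-y-\sqrt x+1/x}\ \text{ on }N .$$

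*Proof.* Choose any $S$ and $N$, and split the remaining colors into equal parts $U_1,U_2$. We take $w=\prod_i(1-p_i)$ over two batches of children. Call $-\ln(1-p_i(a))$ the *load* of child $i$ on color $a$.

The first batch has $\lceil q\sqrt x/2\rceil$ half-messages with heavy set $N\cup U_1$, and as many with heavy set $N\cup U_2$. Its total load is:

- at least $\sqrt x(1-e^{-x})$ on each color of $U_1\cup U_2$;
- at least $2\sqrt x(1-e^{-x})$ on each color of $N$;
- $O(x^{3/2}/q)$ on each color of $S$.

The second batch has $\lceil q(x-\sqrt x)\rceil$ permuted copies of $p$. In each copy, place $s$ negligible entries on $S$. The resulting load on each color of $S$ is $O(x^{-2})$.

For each remaining entry $t$, use the lower bound $t+t^2/2$ for its load. In one copy these lower bounds lie in $[0,2\max p]$, and their sum is at least
$$1+\frac12\sum_ap(a)^2-\frac{2s}{qx^3}.$$
Place the copies one at a time, giving larger entries to the colors with smaller current totals of these lower bounds. Two totals that differ by at most $2\max p$ still do so after such a step. Hence every final total is at least the average minus $2\max p$. Each color outside $S$ therefore receives load at least $x-\sqrt x+y-O(1/q)$ from this batch.

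Adding the two batches gives the stated bounds. The number of children is at most $xq+3\le D$. ∎

The set $N$ supplies negligible colors for the next generation. This lets us repeat the construction while shortening the list $S$.

**Proposition B.4.** *For large $q$, there is a reachable message in which all colors but one have probability less than $q^{-11/10}$.*

*Proof.* Put $\beta=1-2/\sqrt x$. Suppose that in Lemma B.3 we have
$$Qe^{-y+1/x}\le s. \tag{B.3}$$
Then $s/2\le\sum_aw(a)\le2s$. The new message $p'$ satisfies
$$\max p'\le\frac2s,\qquad\sum_ap'(a)^2\ge\frac{(1-1/x)^2}{4s},\qquad p'\le\frac{2e^{-\sqrt x}}q\ \text{ on }N .$$
For large $q$ it follows that
$$p'\text{ has at least $s$ negligible colors, and }\ y(p')\ge\frac{\beta x}{8s}. \tag{B.4}$$

We obtain (B.4) successively for $s=\lceil x\rceil,\dots,1$. For $s=\lceil x\rceil$, start from the half-message. It has $q/2$ negligible colors and gain at least $-4/q$. So (B.3) follows from (B.1) and $e<8$.

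To pass from $s+1$ to $s$, it suffices to check that
$$Qe^{1/x}\le s\exp\Big(\frac{\beta x}{8(s+1)}\Big).$$
If $s\ge\sqrt x$, the inequality $e^t\ge et$ bounds the right side below by $(1-o(1))ex/8$. If $s<\sqrt x$, the right side is at least $e^{\sqrt x/20}$. In both cases (B.1) gives the required inequality.

We arrive at a message with a negligible color and gain at least $x/9$. Apply Lemma B.3 once more, with $s=1$. Every color outside $S$ now has probability at most $2e^{-10x/9+1/x}=q^{-10/9+o(1)}$. ∎

### B.3. A bottleneck for the Glauber chain

**Proof of Theorem 2.2.** By Propositions B.1 and B.4, there are a distribution $\alpha$ with $\max_a|q\alpha(a)-1|<\varepsilon$ and rooted trees $T_1^0,\dots,T_q^0$ with the following property. For the target $K_q^\alpha$, the message of $T_j^0$ gives every color other than $j$ probability less than $q^{-11/10}$. These are finitely many strict inequalities, so we may take $\alpha$ rational. From now on $\alpha$ and these trees are fixed. Let $k_0$ bound their sizes.

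Put $r=\lfloor D/(q-1)\rfloor$, so that $r\ge\frac12\ln q$. Form $T_j^{m+1}$ by joining a new root to $r$ copies of $T_i^m$ for each $i\ne j$. Then $|T_j^m|\le k_0\Delta^m$. Let $b_m/q$ be the largest probability that the message of any $T_j^m$ gives to a color other than $j$. Thus $b_0\le q^{-1/10}$.

Suppose $b_m\le1/2$. At the root of $T_j^{m+1}$, color $j$ has unnormalized weight at least
$$\alpha(j)(1-b_m/q)^{r(q-1)}\ge\alpha(j)(1-b_m)^r\ge\alpha(j)2^{-r},$$
while a color $i\ne j$ has weight at most $\alpha(i)b_m^r$. Hence $b_{m+1}\le2q(2b_m)^r$. Since $q\le e^{2r}$ and $2e^2<20$, this gives $20b_{m+1}\le(20b_m)^r$ for large $q$. By induction,
$$b_m\le e^{-r^m}. \tag{B.5}$$

Given a large $k$, take the largest $m$ with $2qk_0\Delta^m\le k$. Start with an edge $uv$. Attach copies of $T_3^m,\dots,T_q^m$ to $u$, and another set of copies to $v$. Attach a path to $u$ to bring the number of nodes to $k$. The resulting tree $F$ has maximum degree at most $\Delta$.

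The law of $(\sigma_u,\sigma_v)$ is proportional to $\mathbf 1(a\ne b)W_u(a)W_v(b)$, where $W=q\alpha\prod_i(1-p_i)$ and the product is over the attached subtrees. The message of a path has all entries at most $\max\alpha/(1-\max\alpha)\le1/2$. So both $W_u$ and $W_v$ satisfy
$$\tfrac16\le W(a)\le2\quad(a=1,2),\qquad W(a)\le2b_m\quad(a\ge3).$$
For large $k$ we have $qb_m\le1$. The pairs $(1,2)$ and $(2,1)$ then each have probability at least an absolute constant, while the event
$$\mathcal E=\big\{(\sigma_u,\sigma_v)\notin\{1,2\}^2\big\}$$
has probability $O(qb_m)$.

Let $f=\mathbf 1(\sigma_u=1)$. Its variance is bounded below by an absolute constant. A single update cannot turn $(1,2)$ into $(2,1)$, so every transition that changes $f$ starts or ends in $\mathcal E$. By reversibility, the Dirichlet form of $f$ is at most $\pi(\mathcal E)$. With (B.5), this gives
$$t_{\rm rel}\ge c_1e^{r^m}/q .$$
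By the choice of $m$, we have $r^m=(\Delta^m)^{\gamma_-}\ge(k/(2qk_0\Delta))^{\gamma_-}$. This proves the bound on $t_{\rm rel}$, and hence the bound on $t_{\rm mix}$.

Finally, suppose the target is a complete $q$-partite graph with part sizes proportional to $\alpha$. Recording the part that contains each $\sigma_v$ maps $\pi$ to the distribution for $K_q^\alpha$. The same test function and the same event $\mathcal E$ therefore give the same bound. ∎
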